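\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Boundary Control of Almost Every Coupled Reaction-Advection-Diffusion System with One Actuator and One Measured Component}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Backstepping stabilizes $n$ coupled reaction-advection-diffusion equations on an interval with $n$ Dirichlet actuators, each of which reads all $n$ components of the state. We show that, for almost every reaction matrix, any single one of these $n^2$ feedback paths is enough. One actuator, driven by a weighted integral of one component, gives any decay rate $\mu\ge1$ in $H^1$, with gain and overshoot at most $e^{C\sqrt\mu}$. This order of overshoot is optimal even with full actuation and measurement. Switching between such gains drives the state to zero in any prescribed time. The coefficients need only be bounded and measurable, with a uniformly positive diffusion matrix that may be full and nonsymmetric. ``Almost every'' refers to an explicit random $C^p$ perturbation, for any finite $p$, of an arbitrary reaction matrix. Examples show that exceptional plants exist.
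\end{abstract}

\section{Introduction}
\IEEEPARstart{V}{azquez} and Krstic~\cite{VK} proved that $n$ coupled reaction-advection-diffusion equations can be stabilized in $H^1$ at any rate, provided that the coefficients are regular and the diffusion matrix is diagonal with strictly ordered entries. Their backstepping design extends the constant-coefficient one of~\cite{BPO}, and was extended in turn to integro-differential equations and mixed boundary conditions in~\cite{DK}; see also the survey~\cite{survey}. It actuates every equation, measures every component, and uses $n^2$ gain functions. Removing actuators creates modes that are uncontrollable, or nearly so. Removing measurements creates a second difficulty, since a static feedback has no observer with which to recover the missing components. In this paper we show that both difficulties are exceptional. For almost every reaction matrix, in the sense of Theorem~\ref{th-ae}, and for any indices $i,j$, a law
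\begin{equation}\label{eq-single}
u_i(1,t)=\int_0^1k(\xi)u_j(\xi,t)\,d\xi,\qquad u_l(1,t)=0\quad(l\ne i),
\end{equation}
achieves any decay rate $\mu$, with an overshoot of the optimal order $e^{C\sqrt\mu}$. No observer is needed because the small-scale variations of the couplings leave a trace of all the components in the profile of $u_j$. When all actuators and measurements are kept, our theorem applies to every plant, so it contains the stabilization statement of~\cite{VK}.

Parts of this problem have been studied by other methods. Boundary stabilization with fewer inputs than equations was obtained in~\cite{BPO} for two equations under a minimum-phase condition, and in~\cite{KF} for constant-coefficient cascades, with a dynamic controller and a limited rate. If the whole state is measured, the Fattorini--Hautus test characterizes stabilizability at a given rate~\cite{Tri,BT}, but does not bound the overshoot. Null controllability from few boundary inputs is understood for constant couplings and equal diffusivities~\cite{AK11}, with cost $e^{C/T}$~\cite{BBGO}. With distinct diffusivities it can require a positive minimal time~\cite{AK14}. For full-state feedback, the growth of the overshoot with $\mu$ has been estimated by backstepping~\cite{CN,GHMXZ}, by spectral methods~\cite{X,XXZ1}, and by linear-quadratic theory~\cite{XXZ2}. To our knowledge, the literature contains neither rapid stabilization of general coupled systems by (\ref{eq-single}), nor the small-time null controllability from one boundary input that we obtain for almost every such system. The methods we borrow are credited where they are used.

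Section~\ref{sec-plant} describes the plant and states the results. The feedback is built in Section~\ref{sec-design} under two conditions, which Section~\ref{sec-ae} verifies for almost every plant. Section~\ref{sec-sharp} discusses sharpness, and Section~\ref{sec-concl} concludes.

\section{Coupled systems with partial actuation and measurement}\label{sec-plant}
The plant is
\begin{gather}
u_t=\cA u:=\partial_x(\Sigma(x)u_x)+\Phi(x)u_x+\Lambda(x)u,\qquad x\in(0,1),\ t>0,\label{eq-plant}\\
u(0,t)=0,\qquad u(1,t)=BU(t),\label{eq-bc}
\end{gather}
with $u\in\mathbb R^n$. Throughout, $\Sigma,\Phi,\Lambda$ are real $n\times n$ matrices with entries in $L^\infty(0,1)$, and $v^T\Sigma(x)v\ge\epsilon|v|^2$ for some $\epsilon>0$ and all $v\in\mathbb R^n$.

Two nonempty sets $\cI,\cJ\subset\{1,\dots,n\}$ list the actuated and the measured components. The matrix $B$ has the $m=|\cI|$ columns $e_i$, $i\in\cI$, and $u_\cJ=(u_j)_{j\in\cJ}$. We look for a feedback
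\begin{equation}\label{eq-law}
U(t)=\int_0^1K(\xi)u_\cJ(\xi,t)\,d\xi+b(t).
\end{equation}
As in~\cite{VK}, the decaying term $b$ only serves to match the initial condition in $H^1$.

Function spaces are taken over $(0,1)$ unless indicated, and are complexified when needed. The $L^2$ norm is written $\|\cdot\|$. Let $\cD$ be the space of functions with $f,\Sigma f'\in H^1$, and call $(f,\Sigma f')$ the \emph{Cauchy data} of $f$. Let $\cD^\infty$ consist of those $f$ with $\cA^lf\in\cD$ for all $l\ge0$. For $s\in\mathbb C$, let $Y(x,s)$ be the matrix solution of $\cA Y=sY$ with Cauchy data $(0,I)$ at $x=0$.

We use one condition on the actuators and one on the measurements.
\begin{itemize}
\item[(A)] There is $C$ such that, for all $s\in\mathbb C$ and all $v\in\mathbb C^n$ with $B^Tv=0$,
\[
|v^TY(1,s)|\ge C^{-1}e^{-C\sqrt{|s|}}|v|.
\]
\item[(M)] There are $C$ and an integer $q\ge1$ such that, for all real $f\in\cD^\infty$ and $0<\eta\le d\le1/4$,
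\[
\|f\|_{L^2(0,1-2d)}\le C\eta^{-C}\|f_\cJ\|+C\eta\max_{0\le l\le q}\|\cA^lf\|_{L^2(0,1-d)}.
\]
\end{itemize}
Condition (A) is a quantitative Fattorini--Hautus test. Condition (M) says that a state which is regular with respect to $\cA$ is determined by its measured components at the same instant.

\begin{thm}\label{th-main}
Assume (A) and (M). There is $C$ such that, for every $\mu\ge1$, there exists a real $|\cI|\times|\cJ|$ gain $K\in C_c^\infty(0,1)$ with $\|K\|\le e^{C\sqrt\mu}$ and the following properties.
\begin{enumerate}
\item[(a)] Let $u_0\in H^1$ satisfy $u_0(0)=0$ and $u_0(1)\in\operatorname{range}B$, and set
\[
b(t)=\Big(B^Tu_0(1)-\int_0^1K(\xi)u_{0,\cJ}(\xi)\,d\xi\Big)e^{-\mu t}.
\]
Then (\ref{eq-plant})--(\ref{eq-law}) has a unique solution in $C([0,\infty);H^1)\cap C^1((0,\infty);L^2)$ with initial value $u_0$, and
\begin{equation}\label{eq-decay}
\|u(\cdot,t)\|_{H^1}\le e^{C\sqrt\mu}e^{-\mu t}\|u_0\|_{H^1}.
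\end{equation}
\item[(b)] For $b=0$ the closed loop defines an analytic semigroup on $L^2$, and $\|u(\cdot,t)\|\le e^{C\sqrt\mu}e^{-\mu t}\|u_0\|$.
\end{enumerate}
\end{thm}

It remains to say when (A) and (M) hold. Fix an integer $p\ge0$ and a nonzero function $\varphi\ge0$ in $C_c^\infty(0,1)$, as small as desired. For a dyadic interval $I=[a,a+h]\subset[0,1]$, put $\varphi_I(x)=\varphi((x-a)/h)$. Define
\begin{equation}\label{eq-V}
V(x)=\sum_{I\ \mathrm{dyadic}}|I|^{p+1}\varphi_I(x)\,\Xi_I,
\end{equation}
where all entries of the $n\times n$ matrices $\Xi_I$ are independent and uniformly distributed in $[-1,1]$. The series always converges in $C^p[0,1]$, and $\|V\|_{C^p}\le C\|\varphi\|_{C^p}$.

\begin{thm}\label{th-ae}
Let $\Sigma,\Phi,\Lambda$ be any coefficients as above.
\begin{enumerate}
\item[(a)] Condition (A) holds if $\cI=\{1,\dots,n\}$, and (M) holds if $\cJ=\{1,\dots,n\}$.
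\item[(b)] With probability one, the plant with coefficients $\Sigma,\Phi,\Lambda+V$ satisfies (A) and (M) for all nonempty $\cI,\cJ$. In particular, Theorem~\ref{th-main} applies to it with $\cI=\{i\}$ and $\cJ=\{j\}$, for every $i$ and $j$.
\end{enumerate}
\end{thm}

The law of $V$ does not depend on $\Lambda$, so ``almost every'' is meant here in the translation-invariant sense of prevalence~\cite{HSY}. The constants in (A) and (M) depend on the realization of $V$.

\begin{cor}\label{cor}
Fix $\Sigma$, $\Phi$, $\cI=\{i\}$ and $\cJ=\{j\}$.
\begin{enumerate}
\item[(a)] For every $\Lambda$ and almost every $V$, the plant with reaction matrix $\Lambda+V$ has the following property. For each $T\in(0,1]$ there is a gain $k(\xi,t)$, piecewise constant in $t\in[0,T)$, for which (\ref{eq-single}) gives
\[
\|u(\cdot,t)\|+|U(t)|\le e^{C/T}e^{-1/(T-t)}\|u_0\|,\qquad 0\le t<T,
\]
with $C$ independent of $T$ and of $u_0\in L^2$.
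\item[(b)] For each $\mu\ge1$, the reaction matrices for which some scalar law (\ref{eq-law}) achieves the decay rate $\mu$ in $H^1$ contain an open dense subset of $C^p$, and also of $L^\infty$.
\end{enumerate}
\end{cor}

\section{Feedback design and closed-loop estimates (proof of Theorem~\ref{th-main})}\label{sec-design}
We first use (A) to design a feedback of the full state. We then use (M) to replace it by a feedback of $u_\cJ$ with nearly the same loop transfer function. The positive constants $c,C$ may change from line to line and never depend on $\mu$.

\subsection{Open-loop estimates}
In terms of Cauchy data, the equation $\cA u=su+g$ reads
\begin{equation}\label{eq-ode}
\frac{d}{dx}\begin{bmatrix}u\\ \Sigma u'\end{bmatrix}
=\begin{bmatrix}0&\Sigma^{-1}\\ s-\Lambda&-\Phi\Sigma^{-1}\end{bmatrix}
\begin{bmatrix}u\\ \Sigma u'\end{bmatrix}+\begin{bmatrix}0\\ g\end{bmatrix}.
\end{equation}
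Its transition matrix $\mathcal T(x,\xi,s)$ is entire in $s$. Put $\langle s\rangle=1+|s|$. Gronwall's inequality for $(\langle s\rangle^{1/2}u,\Sigma u')$ gives
\begin{equation}\label{eq-T}
|\mathcal T(x,\xi,s)|\le C\langle s\rangle^{1/2}e^{C\langle s\rangle^{1/2}|x-\xi|},
\end{equation}
also for complex $\Lambda$. Since $\Sigma^{-1}$ is uniformly positive, every scalar weight $w\ge0$ satisfies
\begin{equation}\label{eq-pos}
\re\, v^*\Big(\int w\,\Sigma^{-1}dx\Big)v\ge c|v|^2\int w\,dx,\qquad v\in\mathbb C^n.
\end{equation}
We write $\|u\|_s=\|u'\|+\langle s\rangle^{1/2}\|u\|$.

\begin{lem}\label{lem-sector}
There are $\vartheta\in(0,\pi/4]$, $r_0\ge1$ and $\kappa>0$ such that the following holds in $\cS=\{|s|\ge r_0,\ |\arg s|\le\pi/2+\vartheta\}$. The map $s-\cA:H_0^1\to H^{-1}$ has an inverse $R(s)$, and
\begin{equation}\label{eq-res}
\|R(s)g\|_s\le C\min\{\|g\|_{H^{-1}},\langle s\rangle^{-1/2}\|g\|\}.
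\end{equation}
If $|s|^{-1/2}\le a\le1$, $\cA u=su$ on $(0,a)$ and $u(0)=0$, then, with the norm taken over $(0,a)$,
\begin{equation}\label{eq-agmon}
\big\|e^{\kappa\sqrt{|s|}(a-x)}u\big\|_s\le C|s|^{1/4}|u(a)|.
\end{equation}
\end{lem}
\begin{proof}
Consider $\mathfrak a(w,v)=\int_0^a\big[(v')^*\Sigma w'+sv^*w-v^*(\Phi w'+\Lambda w)\big]dx$. The number $\int(w')^*\Sigma w'$ has real part at least $\epsilon\|w'\|^2$, and lies in a fixed sector of half-angle less than $\pi/2$. The terms with $\Phi$ and $\Lambda$ are $O(|s|^{-1/2})\|w\|_s^2$. Hence $|\mathfrak a(w,w)|\ge c\|w\|_s^2$ for small $\vartheta$ and large $r_0$. For $a=1$, the Lax--Milgram lemma gives (\ref{eq-res}).

Let $\omega=e^{\kappa\sqrt{|s|}(a-x)}$. We have $|\mathfrak a(\omega^{-1}v,\omega v)-\mathfrak a(v,v)|\le C\kappa\|v\|_s^2$, so the lower bound persists for small $\kappa$. Put $\theta=\max\{0,1-\sqrt{|s|}(a-x)\}$ and $v=\omega(u-\theta u(a))\in H_0^1(0,a)$. Since $\omega$ is bounded on the support of $\theta$,
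\[
c\|v\|_s^2\le|\mathfrak a(\theta u(a),\omega v)|\le C\|\theta\|_s|u(a)|\,\|v\|_s.
\]
As $\|\theta\|_s\le C|s|^{1/4}$, (\ref{eq-agmon}) follows.
\end{proof}

Let $A$ be the restriction of $\cA$ to $\cD\cap H_0^1$. Its resolvent $R(s)$ is compact, and its eigenvalues are the zeros of $D(s)=\det Y(1,s)$. Away from these zeros,
\begin{equation}\label{eq-Rform}
R(s)g=w(\cdot,s)-Y(\cdot,s)Y(1,s)^{-1}w(1,s),
\end{equation}
where $w$ solves $(s-\cA)w=g\in L^2$ with zero Cauchy data at $0$. The transfer function from $U$ to $u$ is $G(s)=Y(\cdot,s)Y(1,s)^{-1}B$, and it satisfies
\begin{equation}\label{eq-Gid}
G(s)=G(\sigma)+(\sigma-s)R(s)G(\sigma).
\end{equation}
By (\ref{eq-agmon}) and $\|u\|_{L^\infty}^2\le2\|u\|\|u'\|$, for $s\in\cS$ we have
\begin{equation}\label{eq-G}
\|G(s)\|_s\le C\langle s\rangle^{1/4},\qquad \|G(s)\|_{L^\infty}\le C,\qquad \|G(s)\|_{L^2(0,1-d)}\le Ce^{-\kappa d\sqrt{|s|}}.
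\end{equation}

\subsection{An auxiliary feedback of the full state}
Let $\mathcal E$ be the ring of entire functions bounded by $Ce^{C\sqrt{|s|}}$ for some $C$. We use two classical facts.
\begin{itemize}
\item If $0\ne f\in\mathcal E$, there is $C$ such that each interval $[\rho,2\rho]$, $\rho\ge1$, contains a radius $r$ with $|f|\ge e^{-C\sqrt r}$ on $|s|=r$. This follows from the minimum modulus theorem~\cite[Ch.~I, Thm.~11]{Levin}.
\item If $f_1,\dots,f_N\in\mathcal E$ and $\sum|f_l|\ge ce^{-C\sqrt{|s|}}$, then $\sum f_lg_l=1$ for some $g_l\in\mathcal E$. This is H\"ormander's theorem~\cite{Hor}.
\end{itemize}

Fix $\mu\ge1$. We write $X\lesssim X'$ for $X\le e^{C\sqrt\mu}X'$. Choose $r\in[C_0\mu,2C_0\mu]$ by applying the first fact to $D$. Here $C_0\ge r_0$ is fixed so large that
\[
\Gamma:=\{|\arg(s+2\mu)|\le\pi/2+\vartheta/2\}\ \subset\ \Omega:=\{|s|\le r\}\cup\cS.
\]
By (\ref{eq-T}), (\ref{eq-Rform}) and $R(s)=R(r_0)+(r_0-s)R(s)R(r_0)$,
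\begin{equation}\label{eq-circle}
\|R(s)\|_{H^{-1}\to H^1}+\|G(s)\|_{H^1}\lesssim1\qquad\text{on }|s|=r.
\end{equation}

For a bounded operator $F:L^2\to\mathbb C^m$, consider the problem
\begin{equation}\label{eq-bvp}
(s-\cA)u=g,\qquad u(0)=0,\qquad u(1)=B(Fu+v).
\end{equation}
We call $F$ \emph{admissible} if it is real, $\|F\|\lesssim1$, and the following two properties hold.
\begin{itemize}
\item For $s\in\Omega$, problem (\ref{eq-bvp}) has a solution $u=R_F(s)g+G_F(s)v$, which is unique if $s\in\cS$.
\item On $\Omega$, the operators $R_F$ and $G_F$ obey (\ref{eq-res}) and (\ref{eq-G}) with $\lesssim$ in place of $\le$.
\end{itemize}

\begin{prop}\label{prop-full}
Under (A), there is an admissible feedback $F_0$.
\end{prop}
The proof applies Bass's Gramian feedback~\cite{Arm} to the slow modes. The Gramian is bounded from below through a B\'ezout identity, a tool familiar from flatness-based control~\cite{WM}.

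\begin{proof}
\emph{Slow modes.} Let $P$ be the Riesz projection of $A$ for the disc $|s|<r$. Let $E$ be its finite-dimensional range, with the $L^2$ inner product, and let $A_E=A|_E$. By (\ref{eq-Gid}), the operator $B_E=(s-A_E)PG(s)$ does not depend on $s$. From (\ref{eq-circle}) and the maximum principle,
\begin{equation}\label{eq-slow}
\|P\|+\|B_E\|\lesssim1,\qquad \|s(s-A_E)^{-1}\|\lesssim1\quad(|s|\ge r).
\end{equation}
Define
\[
W=\frac1{2\pi}\int_{\re s=-2r}(s-A_E)^{-1}B_EB_E^*(\bar s-A_E^*)^{-1}\,|ds|.
\]
Then $\|W\|\lesssim1$. The spectrum of $N=A_E+2r$ lies in the open right half-plane, so Plancherel's theorem gives $W=\int_0^\infty e^{-tN}B_EB_E^*e^{-tN^*}dt$. Therefore
\begin{equation}\label{eq-lyap}
NW+WN^*=B_EB_E^*.
\end{equation}

\emph{Lower bound for $W$.} By (A) and (\ref{eq-T}), the least singular value of the $n\times(n+m)$ matrix $[Y(1,s)\ \ B]$ is at least $ce^{-C\sqrt{|s|}}$. By the Cauchy--Binet formula, its $n\times n$ minors satisfy the hypothesis of H\"ormander's theorem. Combining the corresponding adjugate matrices, we obtain matrices $X,Z$ over $\mathcal E$ with
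\[
Y(1,s)X(s)+BZ(s)=I.
\]
Let $f\in E$. Inserting this identity in (\ref{eq-Rform}) and applying $P$, we find
\begin{equation}\label{eq-mod}
(s-A_E)^{-1}f=(s-A_E)^{-1}B_Ev(s)+\text{an entire function},
\end{equation}
where $v(s)=-Z(s)w(1,s)$ is entire and $|v(s)|\le Ce^{C\sqrt{|s|}}\|f\|$.

Put $\chi(s)=\exp(-C_1\sqrt{s+3r})$. In the half-plane $\re s\ge-2r$ we have $\re\sqrt{s+3r}\ge\sqrt{|s|}/3$. Hence $C_1$ can be chosen, independently of $\mu$, so that $|\chi v|\le Ce^{-\sqrt{|s|}}\|f\|$ there. Multiply (\ref{eq-mod}) by $\chi$ and integrate over $|s|=r$:
\[
\chi(A_E)f=\frac1{2\pi\mathrm i}\oint(s-A_E)^{-1}B_E\,\chi(s)v(s)\,ds.
\]
We move the contour to the line $\re s=-2r$. The Cauchy--Schwarz inequality then gives
\[
|\langle\chi(A_E)f,g\rangle|\le C\|f\|\langle Wg,g\rangle^{1/2},\qquad g\in E.
\]
The Cauchy integral of $1/\chi$ over $|s|=r$ shows that $\|\chi(A_E)^{-1}\|\lesssim1$. Taking $f=\chi(A_E)^{-1}g$, we conclude that $\|W^{-1}\|\lesssim1$.

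\emph{The feedback.} Set $F_0=-B_E^*W^{-1}P$. It is real, because the construction commutes with complex conjugation, and $\|F_0\|\lesssim1$. By (\ref{eq-lyap}),
\[
A_c:=A_E+B_EF_0|_E=-4r-WA_E^*W^{-1}.
\]
The set $\Omega$ does not meet the disc $|s+4r|<r$. Hence, by (\ref{eq-slow}), both $(s-A_c)^{-1}$ and
\[
S(s):=I+F_0(s-A_c)^{-1}B_E=(I-F_0G(s))^{-1}
\]
are holomorphic and $\lesssim1$ on $\Omega$. At points of $\Omega$ where $D(s)\ne0$, problem (\ref{eq-bvp}) is therefore uniquely solved by
\[
G_{F_0}=GS,\qquad R_{F_0}=R+GSF_0R.
\]
The required bounds hold on $\cS$ by (\ref{eq-res}) and (\ref{eq-G}), and on $|s|=r$ by (\ref{eq-circle}).

Inside the disc, $(I-P)R$ is holomorphic, and so is $(I-P)G$ by (\ref{eq-Gid}). Moreover,
\[
PG_{F_0}=(s-A_c)^{-1}B_E,\qquad PR_{F_0}=(s-A_c)^{-1}P,\qquad SF_0R=F_0(s-A_c)^{-1}P.
\]
Thus all singularities of $G_{F_0}$ and $R_{F_0}$ in the disc are removable. The extensions solve (\ref{eq-bvp}) by continuity, and the maximum principle gives the bounds.
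\end{proof}

\subsection{Removing the unmeasured components}
\begin{prop}\label{prop-partial}
Under (A) and (M), there is an admissible feedback $Fu=\int_0^1Ku_\cJ\,d\xi$ with $K\in C_c^\infty(0,1)$.
\end{prop}
\begin{proof}
Write $H=G_{F_0}$. Let $\mathcal X$ be the real linear span of the real and imaginary parts of the columns of $H(s)$, $s\in\Omega$. For $f\in\mathcal X$, let $[f]$ be the infimum of $\sum|a_l|$ over all representations $f=\sum a_lf_l$ by these generators. This is a seminorm.

Since $\cA H(s)=sH(s)$ and $\cA$ is real, $\mathcal X\subset\cD^\infty$. The bounds (\ref{eq-G}) for $H$, and the inequality $\langle s\rangle^qe^{-\kappa d\sqrt{|s|}}\le Cd^{-2q}$, give
\[
\|f\|_{L^\infty}\lesssim[f],\qquad \max_{l\le q}\|\cA^lf\|_{L^2(0,1-d)}\lesssim d^{-2q}[f].
\]
Use (M) with $\eta=d^{2q+1}$ on $(0,1-2d)$, and the $L^\infty$ bound on the rest of the interval. This yields
\[
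|F_0f|\lesssim\|f\|\lesssim d^{-C}\|f_\cJ\|+\sqrt d\,[f].
\]
Taking $d=e^{-C_2\sqrt\mu}$ with $C_2$ large, we obtain
\[
|F_0f|\le M\|f_\cJ\|+\frac{[f]}{4m},\qquad M\lesssim1.
\]

Regard each row of $F_0$ as a functional on the subspace $\{(f_\cJ,f):f\in\mathcal X\}$ of $L^2\times\mathcal X$. By the Hahn--Banach theorem, it extends to a functional bounded by $M\|g\|+[f]/(4m)$ at $(g,f)$. Restricting these extensions to the first factor gives a real kernel $K$, with $\|K\|\le\sqrt mM$, such that every component of $\int Kf_\cJ-F_0f$ is bounded by $[f]/(4m)$.

Put $Fu=\int Ku_\cJ$ and $\Delta=F-F_0$. The entries of $\Delta H(s)$ have modulus at most $\sqrt2/(4m)$, so its matrix norm is at most $\sqrt2/4$. Since $\|H(s)\|$ is bounded on $\Omega$, we may replace $K$ by a nearby kernel in $C_c^\infty$ and retain
\begin{equation}\label{eq-convex}
|\Delta H(s)|\le1/2,\qquad s\in\Omega.
\end{equation}
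Problem (\ref{eq-bvp}) for $F$ is the problem for $F_0$ with $v+\Delta u$ in place of $v$. It is therefore solved by
\[
G_F=H(I-\Delta H)^{-1},\qquad R_F=R_{F_0}+G_F\Delta R_{F_0},
\]
uniquely if $s\in\cS$. The bounds for $G_F$ follow from (\ref{eq-convex}). Those for $R_F$ follow from $\|G_F\Delta u\|_s\lesssim\langle s\rangle^{1/4}\|u\|\le\|u\|_s$.
\end{proof}

\subsection{Proof of Theorem~\ref{th-main}}
Take $F$ from Proposition~\ref{prop-partial}. Let $H_F^1=\{u\in H^1:u(0)=0,\ u(1)=BFu\}$, and let $A_F$ be the restriction of $\cA$ to $\cD\cap H_F^1$. For $s\in\cS$, the operator $s-A_F$ has the compact inverse $R_F(s)$. For the other $s\in\Omega$ it is onto, hence invertible by the Fredholm alternative.

Admissibility gives $\|(s+2\mu)R_F(s)\|_{L^2\to L^2}\lesssim1$ on $\Gamma$. For $f\in H_F^1$, uniqueness in (\ref{eq-bvp}) gives
\[
(s+2\mu)R_F(s)f=f+R_F(s)(2\mu+\cA)f,
\]
and $\|(2\mu+\cA)f\|_{H^{-1}}\le C\mu\|f\|_{H^1}$. So the same resolvent bound holds in $H_F^1$.

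On a Hilbert space, a bound $\|(s+2\mu)R_F(s)\|\le M$ on $\Gamma$ yields a strongly continuous analytic semigroup of norm at most $C(\vartheta)Me^{-2\mu t}$, by the usual contour integral~\cite[Sec.~2.1]{Lun}. Hence $\|e^{tA_F}\|\lesssim e^{-2\mu t}$, both in $L^2$ and in $H_F^1$. This proves (b).

For (a), put $z=G_F(-\mu)b(0)$. Then $\|z\|_{H^1}\lesssim\|u_0\|_{H^1}$ and $u_0-z\in H_F^1$. The function $e^{-\mu t}z$ solves (\ref{eq-plant})--(\ref{eq-law}). The unique solution with initial value $u_0$ is thus $e^{-\mu t}z+e^{tA_F}(u_0-z)$, and it satisfies (\ref{eq-decay}).\qed

\subsection{Proof of Corollary~\ref{cor}}
We take Theorem~\ref{th-ae} for granted here; it is proved in the next section.

For (a) we switch gains in the manner of Coron and Nguyen~\cite{CN}. Let $t_l=T(1-2^{-l})$, $l\ge0$. On $[t_l,t_{l+1})$ use the gain of Theorem~\ref{th-main} for $\mu_l=(\beta2^l/T)^2$. Here $\beta>0$ satisfies $\beta^2/4\ge2C\beta+2$, with $C$ the constant of that theorem. Over this interval the $L^2$ norm is multiplied by at most $\exp(-\beta^22^l/(4T))$. For $t\in[t_l,t_{l+1})$ it follows that
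\[
\|u(\cdot,t)\|+|U(t)|\le2\exp\Big(\frac{2C\beta2^l}T-\frac{\beta^2(2^l-1)}{4T}\Big)\|u_0\|\le2e^{\beta^2/(4T)}e^{-2^{l+1}/T}\|u_0\|.
\]
Since $1/(T-t)\le2^{l+1}/T$, this proves (a).

For (b), the plants satisfying (A) and (M) are dense, because $\varphi$ can be arbitrarily small. Take one of them, with its feedback $F$, and add $\Lambda_1$ to its reaction matrix. If $\|\Lambda_1\|_{L^\infty}\le e^{-C\sqrt\mu}$ with $C$ large, then $\|\Lambda_1R_F\|_{L^2\to L^2}\le1/2$ on $\Omega$. The perturbed problem (\ref{eq-bvp}) is then uniquely solved by
\[
\tilde R_F=R_F+R_F(I-\Lambda_1R_F)^{-1}\Lambda_1R_F,\qquad \tilde G_F=G_F+\tilde R_F\Lambda_1G_F.
\]
The operator $\tilde R_F$ obeys the same bounds as $R_F$, and $\|\tilde G_F(-\mu)\|_{H^1}\lesssim1$. These are the only bounds used in the preceding subsection, so the same gain still achieves the rate $\mu$.\qed

\section{The two conditions hold almost surely (proof of Theorem~\ref{th-ae})}\label{sec-ae}
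Part (a) is immediate: in the first case $B^Tv=0$ forces $v=0$, and in the second $f_\cJ=f$. For part (b) it is enough to treat $\cI=\{i\}$ and $\cJ=\{j\}$, since there are finitely many such choices and both conditions are preserved when the sets are enlarged.

In this section $\cA$, $\mathcal T$ and $Y$ refer to the reaction matrix $\Lambda+V$. The constants in the probability estimates are deterministic, because $V$ is uniformly bounded.

\subsection{The measurement condition}
On a short interval, a function in $\cD^\infty$ is close to a solution of $\cA^qg=0$, and such a solution has only $2nq$ parameters. These are too few to cancel the effect on $g_j$ of many independent terms of (\ref{eq-V}). A count of this type underlies the embedding theorems of~\cite{SYC}.

Set $q=p+3$ and $N=4nq^2+2$. Let $h$ be a negative power of $2$, and let $J=[a,a+Nh]\subset[0,1]$ with $a\in h\mathbb Z$. For $z\in\mathbb R^{2nq}$, let $g^z$ be the solution of $\cA^qg=0$ for which the Cauchy data of $g,\cA g,\dots,\cA^{q-1}g$ at $a$ form the vector $z$. These Cauchy data solve a linear first-order system with bounded coefficients. Hence they are $O(|z|)$, and $g^z$ has Lipschitz constant $O(|z|)$.

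\begin{lem}\label{lem-local}
Almost surely, the following holds for all sufficiently small $h$ and all such $J$. If $|z|\le1$ and $|g^z(a)|\ge\sqrt h$, then $\max_J|g_j^z|\ge h^{2q-1}$.
\end{lem}
\begin{proof}
Put $\delta=h^{2q-1}$. The conditions on $z$ do not involve $V$. Fix $J$ and such a $z$, write $g=g^z$, and choose $l$ with $|g_l(a)|\ge\sqrt{h/n}$. Let $I_k=[a+(k-1)h,a+kh]$ and $\xi_k=(\Xi_{I_k})_{jl}$, for $1\le k\le N$. Freeze all the other random entries.

Let a dot denote $\partial/\partial\xi_k$, and put $g^{[\nu]}=\cA^\nu g$, so that $g^{[q]}=0$. For $\nu<q$, the function $\dot g^{[\nu]}$ has zero Cauchy data at the left end of $I_k$, and
\[
\cA\dot g^{[\nu]}=\dot g^{[\nu+1]}-h^{p+1}\varphi_{I_k}\,g_l^{[\nu]}e_j.
\]
By Gronwall's inequality, the Cauchy data of all $\dot g^{[\nu]}$ are $O(h^{p+2})$ on $I_k$. Integrating the equation for $\nu=0$, and using $g_l=g_l(a)+O(h)$, we get
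\[
\Sigma\dot g'(x)=-h^{p+1}g_l(a)\Big(\int_0^x\varphi_{I_k}\Big)e_j+O(h^{p+3}),\qquad x\in I_k.
\]
A second integration gives
\[
\dot g_j(a+kh)=-h^{p+1}g_l(a)\int_{I_k}(\Sigma^{-1})_{jj}(x)\Big(\int_0^x\varphi_{I_k}\Big)dx+O(h^{p+4}).
\]
By (\ref{eq-pos}) the integral is at least $ch^2$. For small $h$, this derivative therefore has constant sign and modulus at least $h^{p+4}$.

The number $g_j(a+kh)$ depends only on $\xi_1,\dots,\xi_k$. Given $\xi_1,\dots,\xi_{k-1}$, the probability that it lies in $[-2\delta,2\delta]$ is at most $2\delta h^{-p-4}\le2h$. Consequently
\[
\mathbb P\big(\max_J|g_j^z|\le2\delta\big)\le(2h)^N.
\]
The allowed vectors $z$ contain a deterministic $c\delta$-net with at most $C\delta^{-2nq}\le Ch^{-4nq^2}$ points. If $c$ is small and the conclusion fails for some $z$, then $\max_J|g_j|\le2\delta$ for a point of the net. There are at most $1/h$ intervals $J$. So the probability of a failure at scale $h$ is at most $Ch^{N-4nq^2-1}=Ch$. This is summable over dyadic $h$, and the Borel--Cantelli lemma applies.
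\end{proof}

Fix a realization for which Lemma~\ref{lem-local} holds. For the rest of this subsection the constants may depend on it. For $w\in\cD$ and $d\le1/4$,
\[
\sup_{[0,1-d]}(|w|+|\Sigma w'|)\le C\big(\|w\|_{L^2(0,1-d)}+\|\cA w\|_{L^2(0,1-d)}\big).
\]
This follows from variation of constants in (\ref{eq-ode}), because $\|\cdot\|_{L^2(0,3/4)}$ is a norm on the finite-dimensional kernel of $\cA$.

To prove (M), we may thus normalize $\max_{l\le q}\|\cA^lf\|_{L^2(0,1-d)}=c_1$, where the constant $c_1$ is so small that the Cauchy data of $f,\dots,\cA^{q-1}f$ form a vector of norm at most $1$ at every point of $[0,1-d]$. In particular, $f$ has Lipschitz constant at most $C$ there.

Choose a dyadic $h\in[c_2\eta^2,2c_2\eta^2]$, with $c_2$ small enough that Lemma~\ref{lem-local} applies and $Nh\le d$. If $|f(a)|<\sqrt h$ at all points $a\in h\mathbb Z\cap[0,1-2d]$, then $|f|\le C\eta$ on $[0,1-2d]$, and (M) holds.

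Otherwise take such a point with $|f(a)|\ge\sqrt h$, and let $z$ be the vector of Cauchy data there. Note that $J\subset[0,1-d]$. A function with zero Cauchy data at $a$ satisfies $\|w\|_{L^\infty(J)}\le Ch\|\cA w\|_{L^1(J)}$. Apply this to $w=\cA^l(f-g^z)$ for $l=q-1,\dots,0$, starting from $\|\cA^qf\|_{L^1(J)}\le C\sqrt h$. The result is
\[
\|f-g^z\|_{L^\infty(J)}\le Ch^{2q-1/2}.
\]
For small $c_2$, Lemma~\ref{lem-local} then gives $\max_J|f_j|\ge h^{2q-1}/2$. By the Lipschitz bound, $\|f_j\|\ge ch^{3q}\ge c\eta^{6q}$. Hence $\|f\|_{L^2(0,1-2d)}\le c_1\le C\eta^{-6q}\|f_j\|$, and (M) holds again.

\subsection{The actuation condition}
Assume $n\ge2$, since $n=1$ is covered by part (a). An uncontrollable mode solves the $n$ equations $v^TY(1,s)=0$ in $n-1$ complex unknowns, namely $s$ and the direction of $v$, subject to $v_i=0$. The unknowns are complex while the random parameters are real, so a count of real dimensions does not suffice. We use auxiliary polynomials, following an idea of Bombieri and Pila~\cite{BP}.

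\begin{lem}\label{lem-real}
There are $C,\gamma>0$, depending only on $n$, with the following property. Let $f(\zeta,\xi)\in\mathbb C^n$ be holomorphic in the polydisc of radius $2$ in $\mathbb C^{n-1}\times\mathbb C^n$, with $|f|\le L$ and $L\ge1$. Call $(\zeta,\xi)$ \emph{bad} if $\zeta$ is in the closed unit polydisc, $\xi\in[-1,1]^n$, and
\[
|f(\zeta,\xi)|\le\delta,\qquad |(\partial_\xi f(\zeta,\xi))^{-1}|\le L.
\]
Then the points $\xi$ that occur in bad pairs form a set of Lebesgue measure at most $CL^{12n}\delta^\gamma$.
\end{lem}
\begin{proof}
Put $r_1=c_1L^{-2}$ and $r_2=c_2L^{-4}$, where $c_1$ and then $c_2$ are chosen small. We may assume $\delta\le r_2$, since otherwise the bound is trivial for $\gamma\le1$. Cover the bad pairs by at most $Cr_2^{-(3n-2)}$ balls of radius $r_2$ centered at bad pairs. Consider one of them, with center $(\zeta_0,\xi_0)$, and put $Q=\partial_\xi f(\zeta_0,\xi_0)$.

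Near the center, the first and second derivatives of $f$ are $O(L)$. Hence, for $|\zeta-\zeta_0|\le2r_2$, the map $\xi\mapsto\xi-Q^{-1}f(\zeta,\xi)$ sends the complex ball $|\xi-\xi_0|\le r_1$ into itself, with Lipschitz constant $1/2$. Its fixed point $g(\zeta)$ is holomorphic, and every bad pair in our ball satisfies $|\xi-g(\zeta)|\le2L\delta$. After translating and rescaling $\zeta$, the function $g$ is holomorphic and bounded by $C$ in $|\zeta|<2$, and the bad pairs have $|\zeta|\le1$.

Choose $\ell=\ell(n)$ such that there are more monomials of degree at most $\ell$ in $n$ variables than monomials of degree less than $2n\ell$ in $n-1$ variables. This is possible because the two numbers have orders $\ell^n$ and $\ell^{n-1}$. Put $\rho=(L\delta)^{1/(2n\ell)}<1$, and cover $|\zeta|\le1$ by $C\rho^{-(2n-2)}$ balls of radius $\rho$ centered in it.

For each center, linear algebra gives a polynomial $\Pi$ of degree at most $\ell$, with largest coefficient of modulus $1$, such that $\Pi\circ g$ vanishes there to order $2n\ell$. By the Schwarz lemma, $|\Pi(\xi)|\le C\rho^{2n\ell}$ for all bad pairs with $\zeta$ in that ball.

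The Remez inequality of~\cite{BG} states that a real polynomial of degree at most $\ell$ satisfies $\sup_{\mathcal K}|\Pi|\le(4n|\mathcal K|/|Z|)^\ell\sup_Z|\Pi|$, for every measurable subset $Z$ of a convex body $\mathcal K\subset\mathbb R^n$. Apply it to the real or the imaginary part of $\Pi$ on $[-1,1]^n$. It shows that the points $\xi$ just considered have measure at most $C\rho^{2n}$. Summing over both coverings gives the bound $CL^{4(3n-2)}\rho^2$, which proves the lemma with $\gamma=1/(n\ell)$.
\end{proof}

Let $r$ be a large power of $2$, and let $\beta$ be a constant to be fixed. Define the event
\[
\mathcal B_r:\quad |v^TY(1,s)|\le e^{-\beta\sqrt r}\ \text{ for some $|s|\le r$ and some $v$ with $v_i=0$, $\max_k|v_k|=1$}.
\]
We will vary only the matrix $\Xi_I$ of the dyadic interval $I=[r^{-2},r^{-2}+r^{-3}]$.

Suppose that $\mathcal B_r$ occurs at $(s,v)$. Define row vectors by $[\,\psi_1(x)\ \ \psi_2(x)\,]=[\,v^T\ \ 0\,]\,\mathcal T(1,x,s)$. Then $\psi_2(0)=v^TY(1,s)$ and
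\[
\psi_1'=-\psi_2(s-\Lambda-V),\qquad \psi_2'=-\psi_1\Sigma^{-1}+\psi_2\Phi\Sigma^{-1}.
\]
The bound (\ref{eq-T}) for $\mathcal T(0,1,s)$ shows that $|\psi_1(0)|+|\psi_2(0)|\ge e^{-C\sqrt r}$. For large $\beta$ we thus have $\rho:=|\psi_1(0)|\ge e^{-C\sqrt r}$ and $|\psi_2(0)|\le\rho r^{-3}$.

On $[0,2r^{-2}]$ the vectors $\psi_1,\psi_2$ vary by $O(\rho/r)$, and the Cauchy data of $Y$ vary by $O(1/r)$. Put $Q=\int_0^{r^{-2}}\Sigma^{-1}dx$. One more integration gives
\[
\psi_2(x)=-\psi_1(0)Q+O(\rho r^{-3}),\qquad Y(x,s)=Q+O(r^{-3}),\qquad x\in I.
\]
By (\ref{eq-pos}), $|Q^{-1}|\le Cr^2$. So some entry $\alpha=(\psi_1(0)Q)_l$ satisfies $|\alpha|\ge c\rho r^{-2}$. Let $\xi\in\mathbb R^n$ be row $l$ of $\Xi_I$. By variation of constants, the matrix with rows $\partial(v^TY(1,s))/\partial\xi_k$ is
\[
-|I|^{p+1}\int_I\varphi_I(x)\,\psi_{2,l}(x)\,Y(x,s)\,dx=\alpha|I|^{p+2}\Big(\int\varphi\Big)\big(Q+O(r^{-3})\big).
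\]
For large $r$ it is invertible, and its inverse is bounded by $e^{C\sqrt r}$, with $C$ independent of $\beta$.

Multiplying $v$ by a number of modulus one, we may assume that $v_k=1$ for some $k\ne i$. Let $\zeta\in\mathbb C^{n-1}$ consist of $s/r$ and the remaining $n-2$ free entries of $v$. For fixed $k$ and $l$, freeze all random entries except $\xi$. By (\ref{eq-T}), the function $f(\zeta,\xi)=Y(1,s)^Tv$ is holomorphic and bounded by $e^{C\sqrt r}$ in the polydisc of radius $2$. We have shown that $\mathcal B_r$ produces a bad pair for one of at most $n^2$ choices of $(k,l)$, with $L=e^{C\sqrt r}$ and $\delta=e^{-\beta\sqrt r}$. Lemma~\ref{lem-real} and Fubini's theorem give
\[
\mathbb P(\mathcal B_r)\le Ce^{(C-\gamma\beta)\sqrt r}.
\]
For large $\beta$ this is summable over powers of $2$. Almost surely, then, $\mathcal B_r$ fails for all $r$ above some threshold $r_*$. Given $s$, take the least power of $2$ exceeding $\max\{|s|,r_*\}$. This yields (A), and completes the proof of Theorem~\ref{th-ae}.\qed

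\section{Sharpness of the results}\label{sec-sharp}
\subsection{The order of the overshoot}
The next statement is an analogue, for (\ref{eq-plant}), of the lower bound of~\cite{Gui} for fast controls of the heat equation. It allows any input on all $n$ components.

\begin{prop}
For every plant there are $c,\mu_0>0$ with the following property. Let $\mu\ge\mu_0$. Suppose that each $u_0\in H_0^1$ is the initial value of a solution $u\in C([0,\infty);H^1)$ of (\ref{eq-plant}) with $u(0,t)=0$ and $\|u(\cdot,t)\|_{H^1}\le Me^{-\mu t}\|u_0\|_{H^1}$. Then $M\ge e^{c\sqrt\mu}$.
\end{prop}
\begin{proof}
Let $a\in(0,1/4]$ and $\sigma=\tau\mu$, where $a$ and $\tau\in(0,1]$ will be fixed independently of $\mu$. Define $w\in\cD$ by $w=Y(\cdot,\sigma)e_1$ on $[0,a]$ and $w=0$ on $[1/2,1]$. In between, let $\Sigma w'$ be the affine interpolant of its end values plus a constant vector times a fixed nonnegative bump. By (\ref{eq-pos}), this vector can be chosen so that $w$ is continuous.

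Then $u_0=(\sigma-\cA)w$ vanishes on $(0,a)$, and $\|u_0\|\le C\sigma^2e^{C_1a\sqrt\sigma}$ by (\ref{eq-T}). Also $|w(x)|\ge cx$ on $[0,\sigma^{-2}]$, so $\|w\|_{L^2(0,a/2)}\ge c\sigma^{-3}$ for large $\mu$.

Starting from $u_0$, apply zero input until time $1/\mu$, and then continue with the solution given by the hypothesis. In the first stage $\|u(\cdot,t)\|_{H^1}\le Ct^{-1/2}\|u_0\|$, by (\ref{eq-res}). Hence the Laplace transform satisfies $(s-\cA)\hat u=u_0$ and $\|\hat u(s)\|_{H^1}\le CM\|u_0\|$ for $\re s>-\mu/2$.

On the disc $|s-2\mu|\le\mu$, estimate (\ref{eq-agmon}) on $(0,a)$ gives $\|\hat u(s)\|_{L^2(0,a/2)}\le CMe^{-\kappa a\sqrt\mu/2}\|u_0\|$. By scaling, the harmonic measure of this disc in the half-plane, seen from $[0,\mu]$, is bounded below by an absolute constant. The two-constants theorem therefore gives
\[
\|\hat u(\sigma)\|_{L^2(0,a/2)}\le CMe^{-c_1a\sqrt\mu}\|u_0\|.
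\]
Next, $\hat u(\sigma)-w$ solves the homogeneous equation on $(0,1)$. By (\ref{eq-agmon}), its norm in $L^2(0,1/2)$ is at most $CMe^{-\kappa\sqrt\sigma/2}\|u_0\|$. Choose $a$ with $C_1a\le\kappa/4$, and then $\tau$ with $\kappa\sqrt\tau/2\le c_1a$. Adding the last two bounds gives $c\sigma^{-3}\le CM\sigma^2e^{-\kappa\sqrt\sigma/4}$, and the claim follows.
\end{proof}

\subsection{Exceptional plants}
Theorem~\ref{th-ae}(b) cannot hold for every plant. If the equations are decoupled and all unstable, then every component must be actuated and measured.

Even controllability and observability of all modes do not suffice for (\ref{eq-single}). Take $n=2$, $i=1$, $j=2$, $\Sigma=I$, $\Phi=0$ and
\[
\Lambda=2\pi^2\begin{bmatrix}2&1\\1&2\end{bmatrix}.
\]
The eigenfunctions are $(1,\pm1)^T\sin l\pi x$, with the simple eigenvalues $(4\pm2-l^2)\pi^2$. Each mode is controllable from $u_1(1,t)$ and visible in $u_2$. For a real gain $k\in L^2$,
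\[
1-FG(s)=1-f(s-6\pi^2)+f(s-2\pi^2),\qquad f(\sigma)=\frac12\int_0^1k(x)\frac{\sinh(x\sqrt\sigma)}{\sinh\sqrt\sigma}\,dx.
\]
At the unstable eigenvalues $5\pi^2,2\pi^2,\pi^2$, the residues of $1-FG$ are $-\rho_1,-\rho_2,\rho_1$, where $\rho_l$ is a nonzero multiple of $\int k\sin l\pi x\,dx$. If $\rho_1\rho_2=0$, an unstable eigenfunction persists in closed loop. Otherwise two consecutive residues have the same sign, so $1-FG$ has a positive real zero between the corresponding poles. In both cases the closed loop is unstable.

\section{Conclusion}\label{sec-concl}
For almost every reaction matrix, one static scalar loop stabilizes a coupled reaction-advection-diffusion system at any rate. Its overshoot has the same order $e^{C\sqrt\mu}$ as the best possible with full actuation and measurement. The diffusion matrix need not be diagonal, ordered or continuous.

Unlike a backstepping kernel, the gain is not given by a Volterra transformation. It solves the convex feasibility problem (\ref{eq-convex}) and depends on fine details of the coefficients. The tolerance that we prove for errors in $\Lambda$ is only $e^{-C\sqrt\mu}$. Open questions include easily checked criteria for (A) and (M), the cost for perturbations of class $C^\infty$, and other boundary conditions.

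\end{document}
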